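# The Relative Price of Indivisibility in Cake Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study envy-free divisions of a cake among $n$ players with additive valuations, where each player may receive only a limited number of intervals. The Price of Indivisibility compares such divisions with connected ones. We ask what happens when the baseline is already disconnected: by what factor can the optimal welfare grow when the limit rises from $k$ to $\ell$ intervals? Without fairness the factor is at most $\ell/k$. With envy-freeness we determine its worst-case value up to a factor $O(\log^4 n)$. It is $\min\{n,(\ell+n)/k\}$ for egalitarian welfare and all $\ell>k$, and $\min\{n,\ell/k+\sqrt{n/k}\}$ for utilitarian welfare and all $\ell\ge 2k$. For $\ell=2k$ we obtain the exact orders $\Theta(n/k)$ and $\Theta(\sqrt{n/k})$ when $k$ lies between a threshold of order $\log\log n$ and $n^{1-\delta}$, for any fixed $\delta>0$. Doubling the limit has a bounded effect if and only if $k=\Omega(n)$. Along the way we prove that, for every $n$, a cake made of $h$ separate intervals can be divided completely and without envy so that each player receives $O(h/n+\log\log n)$ intervals.

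## 1 Introduction

Cake cutting models the division of a resource, such as a strip of land or a day of machine time, among players who value its parts differently. An allocation is *envy-free* if each player likes her own portion at least as much as any other. In many applications a portion is useful only if it consists of a few intervals. We call an allocation *$k$-contiguous* if every portion consists of at most $k$ intervals.

Arunachaleswaran and Gopalakrishnan [2] introduced the *Price of Indivisibility*, the largest factor by which the best $k$-contiguous allocation can exceed the best connected allocation in welfare. Their baseline is always one interval per player. A planner who already permits a hundred intervals per player has a different question: could two hundred be much better?

Without fairness the answer is no. Each player can keep the better half of her intervals, so at most half of the welfare is lost. This step destroys envy-freeness, however, since a player may lose value while a portion she covets loses nothing in her eyes. We measure the cost of repairing it.

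**Definition 1.1.** For an instance $I$, let $UW_k(I)$ and $EW_k(I)$ be the largest utilitarian and egalitarian welfare of an envy-free $k$-contiguous allocation of the whole cake. For $k<\ell$, the *relative prices of indivisibility* are
$$POIU_f(n,k,\ell)=\sup_I\frac{UW_\ell(I)}{UW_k(I)},\qquad POIE_f(n,k,\ell)=\sup_I\frac{EW_\ell(I)}{EW_k(I)},$$
where $I$ ranges over the instances with $n$ players. The prices $POIU(n,k,\ell)$ and $POIE(n,k,\ell)$ are defined in the same way without envy-freeness.

The prices of [2] are the case $k=1$.

### 1.1 Our Results

For all $n\ge2$ and $1\le k<\ell$, we show (Theorem 3.12) that
$$POIE_f(n,k,\ell)\approx\min\Big\{n,\ \frac{\ell}{k}+\frac nk\Big\},$$
$$POIU_f(n,k,\ell)\approx\min\Big\{n,\ \frac{\ell}{k}+\sqrt{\frac nk}\Big\}\qquad\text{if }\ell\ge2k.$$
Here $\approx$ means that the lower bound holds up to an absolute constant and the upper bound up to $O(\log^4n)$. The condition $\ell\ge 2k$ is used only in the lower bound.

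In two wide ranges we remove the logarithmic factor (Theorem 3.13). Let $k_0(n)=1200+12\lceil\log\log n\rceil$. For doubling, and any fixed $\delta>0$, the results are as follows.

| Range of $k$ | $POIU_f(n,k,2k)$ | $POIE_f(n,k,2k)$ |
|---|---|---|
| $k_0(n)\le k\le n^{1-\delta}$ | $\Theta_\delta(\sqrt{n/k})$ | $\Theta_\delta(n/k)$ |
| $k\ge\delta n$ | $\Theta_\delta(1)$ | $\Theta_\delta(1)$ |

Thus the effect of doubling is bounded exactly when $k=\Omega(n)$. For egalitarian welfare, even one extra interval per player can be worth a factor $\Omega(n/k)$.

The main work lies in the upper bounds. For $k=1$, a counting argument applies to every connected envy-free allocation. For larger $k$, a good allocation has to be constructed, and we do this in two steps. We first *thin* a given envy-free allocation to an envy-free partial allocation with few intervals. We then *complete* it, using the following result (Theorem 3.6).

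> For every $n\ge 2$, any union of $h$ intervals can be divided completely and without envy among $n$ players so that each receives at most $384h/n+6\lceil\log\log n\rceil$ intervals.

All results are existential, and we have not optimized constants.

### 1.2 Some Related Work

The closest work is [2]. It shows that both envy-free prices with $k=1$ are at least $\min\{\ell,n\}$, and conjectures that they are $O(\ell)$. The case $k=1$, $\ell=2$ of our lower bounds shows that this conjecture fails. These notions descend from the price of fairness, studied by Caragiannis et al. [6] for unrestricted portions and by Aumann and Dombb [4] for connected ones. Lemma 3.9 adapts the counting argument of [4].

Arzi, Aumann and Dombb [3] show that discarding cake can greatly improve connected envy-free allocations. Our lower bounds borrow their idea of players who block a valuable portion unless they are compensated elsewhere. By Corollary 3.7, the gains they obtain can be kept without discarding anything, using $O(\log\log n)$ intervals per player.

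Segal-Halevi [11] studies cakes made of several islands, where each player takes a limited number of intervals and cake may be left over. We use the device, familiar from that setting, of scoring a region by its best few parts. Jojić, Panina and Živaljević [10] prove that, when $n$ is a prime power, an envy-free division can also split a given measure equally while giving the players almost equal numbers of pieces. Applied to a measure that gives every island the same mass, this yields a version of Theorem 3.6 with $O(h/n+1)$ intervals for prime-power $n$. Their topological theorem requires that hypothesis. Our proof is different and works for all $n$.

The thinning step repeatedly hands out a minimal envied part of the unallocated cake, as in Arunachaleswaran et al. [1] and, for indivisible goods, Chaudhury et al. [7]. We add restrictions on who may hold which portions, and analyze them by random sampling. Finally, envy-free allocations can now be found with polynomially many queries [5]. That result concerns computation, whereas we ask how much welfare a given number of intervals can support.

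## 2 Model and Notations

The cake is $[0,1]$ and the players are $1,\dots,n$, with $n\ge 2$. Player $i$ has an additive valuation $V_i$, given by a continuous nonnegative density, with $V_i([0,1])=1$. We ignore single points. Logarithms are to base 2, except for $\ln$, and $x_+=\max\{x,0\}$.

A *portion* is a finite union of intervals, and a *$k$-portion* is a union of at most $k$ intervals. A *partial allocation* $B=(B_1,\dots,B_n)$ consists of disjoint portions. It is an *allocation* if they cover the cake. It is envy-free if $V_i(B_i)\ge V_i(B_j)$ for all $i,j$. Its utilitarian welfare is $\sum_iV_i(B_i)$, and its egalitarian welfare is $\min_iV_i(B_i)$.

A $k$-contiguous partial allocation is described by $2nk$ endpoints, and all values depend continuously on them. Disjointness is preserved under limits, and so is having a prescribed union. Every sequence of such partial allocations therefore has a convergent subsequence. We refer to this as *compactness*.

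### 2.1 Three Known Tools

A *score* is a continuous function of the endpoints of an interval that is zero on intervals of length zero and positive on all others.

**Fact 2.1** (Segal-Halevi and Suksompong [12]). *Let each of $n$ players have a score, and let $n_1,\dots,n_b$ be positive integers with sum $n$. The cake can be cut into $b$ intervals, and the players split into groups of sizes $n_1,\dots,n_b$, so that every player in group $j$ scores the $j$-th interval at least as high as any other.*

The case $b=n$ is the classical theorem on connected envy-free division [13, 14]. By adding a small constant to the densities and using compactness, we see that connected envy-free allocations exist in our model. Hence $UW_k\ge1$ and $EW_k\ge1/n$, and **all four prices are at most $n$**.

**Fact 2.2** (Hobby and Rice [8]). *Given $m$ integrable densities, at most $m$ cuts suffice to split an interval into two portions that are equal in value for each density.*

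Apply this to densities restricted to a $p$-portion $X$. The two halves of $X$ have at most $p+m$ intervals in total, so one has at most $(p+m)/2$. Repeating gives the following consequence.

**(H)** If $\gamma\le1$ is a power of $1/2$, then $X$ contains a portion with at most $\gamma p+m$ intervals that each of $m$ chosen players values at exactly $\gamma$ times her value for $X$.

**Fact 2.3** (Chernoff bound without replacement). *Let $X$ be the sum of a uniformly random sample of fixed size, drawn without replacement from numbers in $[0,1]$. If $\rho>1$, $H>0$ and $\mathbb EX\le H/\rho$, then*
$$\Pr[X\ge H]\le e^{-H\psi(\rho)},\qquad\text{where }\ \psi(\rho)=\ln\rho-1+1/\rho .$$

Indeed, Hoeffding's comparison with independent sampling [9, Theorem 4] gives $\mathbb E\rho^X\le e^{(\rho-1)\mathbb EX}$, and Markov's inequality gives the bound. We note that $\psi(\rho)>\ln\rho-1$ and $\psi(\rho)\ge(1-1/\rho)^2/2$.

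## 3 The Relative Price of Indivisibility

### 3.1 POIU and POIE without Fairness

Our examples consist of consecutive intervals called *cells*. On each cell, all densities are multiples of one continuous function that is positive inside the cell and zero at its ends. It therefore suffices to specify the values of the cells. Unspecified values are zero.

As in [2], a *cyclic row* for $g$ players with $\ell$ rounds consists of $g\ell$ cells, owned in the order $1,\dots,g,1,\dots,g,\dots$. A portion *meets* a cell if their intersection has positive length.

**Lemma 3.1.** *Suppose that the owners of a cyclic row with $\ell$ rounds hold disjoint $k$-portions, and that player $j$'s portion meets $c_j$ of her own cells. Then $\sum_j(c_j-k)_+\le\ell-1$.*

*Proof.* An interval meeting $r\ge1$ cells of its holder has at least $(r-1)g$ of the row's inner cell boundaries in its interior. There are $g\ell-1$ such boundaries, and each is interior to at most one interval. So the sum of $r-1$ over these intervals is less than $\ell$. Player $j$ contributes at least $(c_j-k)_+$ to this sum. ∎

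**Theorem 3.2.** *All four prices are at least $\frac12\min\{n,\ell/k\}$. The two prices without fairness are at most $\min\{n,\ell/k\}$.*

*Proof.* Let the cake be a cyclic row for all $n$ players with $\ell$ rounds, each cell being worth $1/\ell$ to its owner. Giving the cells to their owners is envy-free and gives everyone value 1. By Lemma 3.1, a $k$-contiguous allocation has utilitarian welfare at most $(nk+\ell)/\ell$, and its egalitarian welfare is at most $1/n$ of that. Each ratio is therefore at least $n\ell/(nk+\ell)\ge\frac12\min\{n,\ell/k\}$.

For the upper bound, let each player in an $\ell$-contiguous allocation keep her $k$ best intervals, and extend the kept intervals to fill the gaps. Everyone retains at least $k/\ell$ of her value. ∎

### 3.2 Some Lower Bounds with Fairness

Both constructions use *guards*. A guard values one cell, her *spot*, as much as all her cells in a cyclic row together. Another player can take the whole spot only if the guard is compensated. With $k$ intervals per player, few guards can be compensated.

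**Theorem 3.3.** *For $\ell>k$, we have $POIE_f(n,k,\ell)\ge(n-1)/(6k)$.*

*Proof.* Players $1,\dots,n-1$ are guards. The cake consists of their $n-1$ spots, followed by a cyclic row for the guards with $k+1$ rounds. A guard values her spot at $1/2$ and each of her row cells at $1/(2k+2)$. Player $n$ values every spot at $1/(n-1)$. Giving all spots to player $n$ and all row cells to their owners is envy-free. Hence $EW_\ell\ge1/2$.

Consider an envy-free $k$-contiguous allocation. If player $n$ holds the whole spot of a guard, that guard must hold all $k+1$ of her row cells. By Lemma 3.1 there are at most $k$ such guards. Player $n$ meets at most $2k$ other spots, because each contains an endpoint of one of her intervals in its interior. Thus $EW_k\le3k/(n-1)$. ∎

For utilitarian welfare, the guards themselves must contribute little. We arrange this by placing most of their value in a heavily contested cell.

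**Theorem 3.4.** *For $\ell\ge2k$, we have $POIU_f(n,k,\ell)\ge\frac1{36}\sqrt{n/k}$.*

*Proof.* Let $t=\lfloor\frac12\sqrt{n/k}\rfloor$. The price is at least 1, so we may assume $t\ge1$. There are $t$ *leaders*, $kt^2\le n/4$ guards, and $z=n-t-kt^2\ge n/2$ *bystanders*. The cake consists of the guards' spots, a cyclic row for the guards with $2k$ rounds, and one *common cell*. The valuations are as follows.

- The spots form $t$ runs of $kt$ consecutive spots, one run per leader. A leader values each spot in her run at $1/(kt)$.
- A bystander values only the common cell.
- In units of $1/(z+6)$, a guard values her spot at $3$, each of her row cells at $3/(2k)$, and the common cell at $z$.

Give each leader her run and each guard her row cells, and cut the common cell into equally valuable intervals for the bystanders. This is envy-free, so $UW_\ell\ge t$.

Now consider an envy-free $k$-contiguous allocation. No portion contains more than a $1/z$ share of the common cell's value, since each of the $z$ bystanders would need as much. If a leader holds the whole spot of a guard, that guard needs at least 2 units from her row cells, so she meets more than $k$ of them. By Lemma 3.1 there are fewer than $2k$ such guards.

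The leaders therefore meet at most $2k+2kt$ spots, and their total value is at most $4$. Each guard has at most 7 units, so the guards' total value is at most $(n/4)\cdot7/(z+6)<4$. The bystanders' total value is at most 1. Hence $UW_k\le9$, and the ratio is at least $t/9\ge\sqrt{n/k}/36$. ∎

### 3.3 Completing a Partial Allocation

One could glue the leftover intervals of a partial allocation together and take a connected envy-free division of the result. A single player might then receive nearly all of them. The next lemma cuts and reorders the leftovers first, so that any long stretch is wanted by many players.

**Lemma 3.5.** *Suppose all densities are positive. Let $g\ge1$ and $1\le b\le n$ be integers, and let $Z$ be a $gb$-portion of positive length. There is an envy-free $6g$-contiguous partial allocation inside $Z$ whose remainder in $Z$ consists of at most $4gb^2/n$ intervals.*

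*Proof.* **Step 1: Spreading out the favorites.** Group the intervals of $Z$ into at most $b$ *islands*, each made of at most $g$ intervals. Lay them end to end to form a line on which every island is an interval. Any subinterval of an island is a $g$-portion of the original cake.

Let player $i$ score an interval $J$ of this line by the maximum of $V_i(J\cap X)$ over all islands $X$. Apply Fact 2.1 with $b$ groups of sizes $\lfloor n/b\rfloor$ or $\lceil n/b\rceil$. The resulting cuts split the islands into $N\le2b-1$ *segments* of positive length.

By the choice of score, the interval of a player's group contains a segment that she values most among all $N$ segments. Fix one such segment and call her its *fan*. Let $f_s$ be the number of fans of segment $s$. These fans belong to one group, so $f_s\le2n/b$. The mean of the numbers $f_s$ is $\mu=n/N\ge n/(2b)$.

**Step 2: Reordering.** List the segments one at a time. Let $\Delta$ be the sum of $f_s-\mu$ over those listed so far. If $\Delta\le0$, continue with a segment having $f_s\ge\mu$. Otherwise continue with one having $f_s<\mu$. Such a segment exists because the remaining terms $f_s-\mu$ sum to $-\Delta$.

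Throughout, $\Delta$ stays in $[-\mu,\,2n/b-\mu]$. Hence the number of fans of any $r$ consecutive segments in the list is at least
$$r\mu-\frac{2n}{b}\ \ge\ (r-4)\frac{n}{2b}.\tag{1}$$

**Step 3: Dividing.** Form a second line from the segments in this order. The *parts* of an interval of this line are its intersections of positive length with the segments. Let each player score an interval by the total value of her six best parts of it, or of all its parts if there are fewer. This is a maximum of finitely many continuous functions, so it is continuous.

By Fact 2.1 with groups of size one, the line splits into intervals $J_1,\dots,J_n$ such that player $i$ scores $J_i$ highest. Give her the parts of $J_i$ that make up her score. They form a $6g$-portion. Her value for player $j$'s portion is at most her score for $J_j$, so there is no envy.

Let $t_i\ge1$ be the number of parts of $J_i$. Since $\sum_i(t_i-1)\le N-1$, fewer than $2b$ players have $t_i\ge2$.

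Suppose $t_j\ge7$. Then $J_j$ contains $t_j-2$ consecutive whole segments. Let $i$ be a fan of one of them. Since $J_j$ has further parts and her density is positive, she scores $J_j$ strictly above the value of every single segment. She scores $J_i$ at least as high, so $t_i\ge2$. Different intervals $J_j$ give disjoint sets of fans. By (1),
$$\sum_j(t_j-6)_+\cdot\frac n{2b}\le2b .$$
Exactly $\sum_j(t_j-6)_+\le4b^2/n$ parts remain unallocated, and each is a $g$-portion. ∎

**Theorem 3.6.** *Every $h$-portion can be divided completely and without envy among the $n$ players so that each receives at most $384h/n+6\lceil\log\log n\rceil$ intervals.*

*Proof.* Normalization plays no role here. We may assume positive densities, by adding a constant to each and letting it tend to zero using compactness. By additivity, combining envy-free partial allocations of disjoint sets preserves envy-freeness. If $n<8$, divide each of the $h$ intervals separately. Now let $n\ge8$.

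First put $b=\lfloor n/8\rfloor\ge n/16$. If $h>b$, let $2^s$ be the least power of two with $h\le2^sb$, so that $2^s\le32h/n$. Apply Lemma 3.5 to the successive remainders with $g=2^s,2^{s-1},\dots,2$, stopping if nothing remains. This is possible because $4gb^2/n\le gb/2$. Each player receives at most $12\cdot2^s\le384h/n$ intervals, and at most $b$ intervals remain.

Next apply the lemma repeatedly with $g=1$ and with $b$ equal to the current number $h'$ of remaining intervals. Each round gives a player at most six intervals, and replaces $4h'/n$ by at most its square. Initially $4h'/n\le1/2$. After $\lceil\log\log n\rceil$ rounds we have $4h'/n\le1/n$, so $h'=0$. ∎

**Corollary 3.7.** *Every envy-free $K$-contiguous partial allocation extends, by enlarging its portions, to an envy-free allocation with at most $600K+6\lceil\log\log n\rceil$ intervals per player. In particular, the extension is $k$-contiguous if $k\ge k_0(n)$ and $K=\lfloor k/1200\rfloor$.*

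*Proof.* The unallocated cake has at most $nK+1\le\frac32nK$ intervals. Divide it by Theorem 3.6. ∎

### 3.4 The Thinning Idea

Throughout this section, fix an envy-free $\ell$-contiguous allocation $A$. Rescale the valuations by setting $w_i=V_i/V_i(A_i)$. Since $V_i(A_i)\ge1/n$, this is well defined, and
$$w_i(A_i)=1,\qquad w_j(A_i)\le1,\qquad w_i([0,1])\le n\qquad\text{for all }i,j.$$
Player $i$ is *$a$-poor* in a partial allocation $B$ if $w_i(B_i)<a$. Both prices can be bounded by counting poor players.

**Lemma 3.8.** *Suppose some envy-free $k$-contiguous allocation has at most $s$ players who are $a$-poor. Then the utilitarian welfare of $A$ is at most $(1/a+s)\,UW_k$. If $s<1$, the egalitarian welfare of $A$ is at most $EW_k/a$.*

*Proof.* The players who are not poor have total value at most $UW_k/a$ in $A$. Each poor player has value at most $1\le UW_k$. If $s<1$, everyone keeps at least an $a$ fraction of her value. ∎

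#### 3.4.1 One Interval per Player

**Lemma 3.9.** *For all $k<\ell$, we have $POIU_f(n,k,\ell)\le2\ell+3\sqrt n$.*

*Proof.* Let $B$ be any connected envy-free allocation, and put $a=1/(2\ell+\sqrt n)$. If $c_i$ cuts of $B$ lie in the interior of $A_i$, then at most $\ell+c_i$ portions of $B$ cover $A_i$. Hence $1\le(\ell+c_i)w_i(B_i)$. An $a$-poor player therefore has $c_i>1/a-\ell\ge1/(2a)$. Since $\sum_ic_i<n$, at most $2an\le2\sqrt n$ players are poor. Apply Lemma 3.8. ∎

#### 3.4.2 The General Case

We now let each player try to rebuild her portion from $K$ small blocks of $A_i$. Another player may want these blocks and take them instead. This is harmful, because she may then use up $K$ blocks of $A_i$.

We control this in two ways. Anyone may take a few blocks from anywhere in the cake. Once nobody wants to do so, almost every remaining block is of little value to everyone. A random set of $K$ such blocks then attracts only players who are about as poor as $i$. So a poor player can be crowded out only by many small holdings, which are scarce, or by many other poor players. This yields a recursion for the number of poor players.

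**Lemma 3.10** (Thinning). *Let $1\le H\le K\le\ell$ and $d\ge1$ be integers. Let $a>0$, $\eta,q\in(0,\frac12]$ and $\lambda>1/(1-\eta)$ satisfy*

1. $H\,\psi\big(\lambda(1-\eta)\big)>\ln n$,
2. $q^d\le1/(2n)$,
3. $a\lambda^d\le\eta\min\{K/(2\ell),\,q/4\}$.

*Then there is an envy-free $K$-contiguous partial allocation in which at most $32\,anH/(\eta K)$ players are $a$-poor.*

*Proof.* Choose $r<\lambda$ such that $\rho=r(1-\eta)$ satisfies $\rho>1$ and $H\psi(\rho)>\ln n$. Fix $0<\varepsilon\le(\lambda-r)a$.

**Step 1: An almost maximal partial allocation.** For a partial allocation $B$, write $\tau_i=w_i(B_i)+\varepsilon$. Call a portion *small*, relative to $B$, if it is a union of at most $H$ intervals, each contained in some $A_i$ and of $w_i$-value at most $\tau_i/K$. The index $i$ may differ between these intervals. Call $B$ *admissible* if:

- **(a)** $w_j(B_i)\le\tau_j$ for all $i,j$;
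- **(b)** every $B_j$ is either small, or a $K$-portion contained in a single $A_i$ with $w_j(B_j)\le r\tau_i$.

If $B_j$ is not small, we call $j$ a *guest* of the player $i$ in (b). The empty partial allocation is admissible, and $\sum_i\tau_i$ is bounded. Choose an admissible $B$ for which this sum is less than $\varepsilon$ below its supremum. Every unallocated portion $S$ then has the following properties.

- **(P1)** If $S$ is small, then $w_j(S)<\tau_j$ for all $j$.
- **(P2)** If $S\subseteq A_i$ is a $K$-portion with $w_i(S)\ge\tau_i$, then $w_j(S)\ge\tau_j$ for some $j$ with $\tau_j>r\tau_i$.

To see this, suppose that one of them fails. Take the least $x$ such that $S'=S\cap[0,x]$ satisfies $w_j(S')=\tau_j$ for some $j$, and replace $B_j$ by $S'$. This raises $\tau_j$ by $\varepsilon$ and leaves the other thresholds unchanged. Condition (a) still holds, by the minimality of $x$. The unchanged portions still satisfy (b), because no threshold has fallen.

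If (P1) failed, then $S'$ is small. If (P2) failed, then the old value of $\tau_j$, which equals $w_j(S')$, was at most $r\tau_i$. In both cases the new partial allocation is admissible, contradicting the choice of $B$.

**Step 2: Blocks.** Fix a decomposition of each small $B_j$ as in the definition. Let $p_i$ be the number of the resulting intervals that lie in $A_i$, and let $g_i$ be the number of guests of $i$. The unallocated part of $A_i$ consists of at most $\ell+p_i+Kg_i$ intervals. Cut each into *blocks* of $w_i$-value exactly $\tau_i/K$ and at most one stub of smaller value.

Call a block *heavy* if its $w_j$-value is at least $\tau_j/H$ for some $j$, and *light* otherwise. Any $H$ blocks form a small portion. By (P1), each player therefore makes fewer than $H$ blocks heavy in the entire cake. Let $e_i$ be $p_i$ plus the number of heavy blocks in $A_i$. Then
$$\sum_ie_i\le2nH.\tag{2}$$

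Let $L_i$ be the $w_i$-value of the part of $A_i$ outside its light blocks. The intervals of small portions and the heavy blocks contribute at most $e_i\tau_i/K$. By (a), the guests contribute at most $g_i\tau_i$. The stubs contribute at most $(\ell+e_i+Kg_i)\tau_i/K$. Thus
$$L_i\le\tau_i\Big(\frac\ell K+\frac{2e_i}K+2g_i\Big).\tag{3}$$

**Step 3: If $\tau_i\le1/2$, then $L_i>\eta$.** Suppose instead that $L_i\le\eta$. The number of light blocks in $A_i$ is $M=K(1-L_i)/\tau_i\ge K$. Let $S$ be the union of $K$ of them, chosen uniformly at random. Then $w_i(S)=\tau_i$. For every $j$ with $\tau_j>r\tau_i$,
$$\mathbb E\,w_j(S)\le\frac KM\,w_j(A_i)\le\frac{\tau_i}{1-\eta}\le\frac{\tau_j}{\rho}.$$
Each light block contributes at most 1 to $X=Hw_j(S)/\tau_j$. Fact 2.3 gives
$$\Pr[w_j(S)\ge\tau_j]\le e^{-H\psi(\rho)}<1/n .$$
By the union bound, some choice of $S$ violates (P2). This proves the step.

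**Step 4: The recursion.** Let $s(x)$ be the number of players with $\tau_i\le x$. Suppose $a\le x\le\eta K/(2\ell)$, so that in particular $x\le1/2$. By Step 3 and (3), each player with $\tau_i\le x$ satisfies
$$\frac{e_i}K+g_i>\frac\eta{4x}.$$
Each guest $j$ of such a player has $\tau_j\le rx+\varepsilon\le\lambda x$, and nobody is a guest of two players. Summing and using (2), we obtain
$$s(x)\le\frac{4x}\eta\Big(\frac{2nH}K+s(\lambda x)\Big).$$
By condition 3, this applies to $x=a,a\lambda,\dots,a\lambda^{d-1}$, and at each of these points $4x/\eta\le q\le1/2$. Therefore
$$s(a)\le\frac{4a}\eta\cdot\frac{2nH}K\Big(1+\frac12+\frac14+\cdots\Big)+q^dn\le\frac{16\,anH}{\eta K}+\frac12 .$$
Since $s(a)$ is an integer, $s(a)\le32\,anH/(\eta K)$.

All other players have $w_i(B_i)>a-\varepsilon$. Moreover, $B$ is $K$-contiguous because $H\le K$. Let $\varepsilon\to0$, and pass to a convergent subsequence on which the set $\{i:\tau_i\le a\}$ is constant. By (a) the limit is envy-free, and nobody outside that set is $a$-poor. ∎

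#### 3.4.3 Many Intervals per Player

When $K$ is comparable to $n$, exact halving can replace sampling.

**Lemma 3.11.** *For $1\le K\le\ell$, there is an envy-free $K$-contiguous partial allocation with no $a$-poor player, where*
$$a=\frac{K^2}{160(\ell+n)(K+n)} .$$

*Proof.* By Fact 2.2, split each $A_i$ into two $(\ell+n)$-portions $A_i'$ and $A_i''$ that are equally valuable to every player. Put $Q=\lceil(\ell+n)/K\rceil\le2(\ell+n)/K$. Choose powers $\alpha,\gamma$ of $1/2$ with
$$\frac1{20Q}<\alpha\le\frac1{10Q},\qquad\frac K{4(K+n)}<\gamma\le\frac K{2(K+n)} .$$
Then $\alpha\gamma\ge a$. Fix $0<\varepsilon\le\alpha/2$, and again write $\tau_i=w_i(B_i)+\varepsilon$.

Consider the partial allocations that satisfy (a) and in which each portion is a $K$-portion inside a single $A_i'$. Choose one, $B$, for which $\sum_i\tau_i$ is less than $\varepsilon$ below its supremum. By the replacement argument in Step 1 above, every unallocated $K$-portion of $A_i'$ has $w_i$-value less than $\tau_i$.

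Suppose $g_i$ nonempty portions of $B$ lie in $A_i'$. The rest of $A_i'$ has at most $\ell+n+Kg_i$ intervals, so it is a union of at most $Q+g_i$ unallocated $K$-portions. Hence $\frac12\le(Q+2g_i)\tau_i$. Let $P=\{i:\tau_i\le\alpha\}$. Every $i\in P$ has $g_i\ge2Q\ge2n/K$, so $|P|\le K/2$.

For each $i\in P$, use (H) twice. First take $X_i\subseteq A_i''$ with $w_j(X_i)=\alpha w_j(A_i)$ for all $j$. It needs at most $2\alpha(\ell+n)+n\le K+n$ intervals. Then take $Y_i\subseteq X_i$ with $w_j(Y_i)=\alpha\gamma w_j(A_i)$ for all $j\in P$. It needs at most $\gamma(K+n)+|P|\le K$ intervals.

Every player $i$ with $w_i(B_i)<\alpha\gamma$ belongs to $P$. Replace her portion by $Y_i$. Nobody loses value, and everyone now has rescaled value at least $\alpha\gamma$. A player $j\in P$ values each new portion at most $\alpha\gamma$. A player $j\notin P$ values it at most $\alpha<\tau_j$. So (a) still holds. Let $\varepsilon\to0$ and use compactness. ∎

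### 3.5 POIU and POIE with Fairness

We now combine thinning and completion. For $k\ge k_0(n)$, put $K=\lfloor k/1200\rfloor\ge k/2400$. Corollary 3.7 turns an envy-free $K$-contiguous partial allocation into an envy-free $k$-contiguous allocation without creating poor players. Lemma 3.8 then applies, with $A$ chosen optimal for the welfare in question.

**Theorem 3.12.** *There are absolute constants $c,C>0$ with the following property. For $n\ge2$ and $1\le k<\ell$, put*
$$U=\min\Big\{n,\ \frac\ell k+\sqrt{\frac nk}\Big\},\qquad E=\min\Big\{n,\ \frac{\ell+n}k\Big\}.$$
*Then*
$$cE\le POIE_f(n,k,\ell)\le CE\log^4n,\qquad POIU_f(n,k,\ell)\le CU\log^4n .$$
*If $\ell\ge2k$, then also $POIU_f(n,k,\ell)\ge cU$.*

*Proof.* The lower bounds follow from Theorems 3.2, 3.3 and 3.4. Since both prices are at most $n$, it suffices to prove the upper bounds with the second term of each minimum.

Let $D=\lceil\log n\rceil$ and $H=18D^3$. If $k<\max\{k_0(n),1200H\}$, then $k=O(D^3)$. In this case Lemma 3.9 and the bound $POIE_f\le n$ suffice.

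Otherwise $K\ge H$, and we apply Lemma 3.10 with
$$\eta=\frac1{4D},\qquad\lambda=1+\frac1D,\qquad q=\frac12,\qquad d=D+1 .$$
We have $\lambda(1-\eta)\ge1+1/(2D)$, so $H\psi(\lambda(1-\eta))\ge H/(18D^2)=D>\ln n$. Condition 2 is immediate. Since $\lambda^d\le4$, condition 3 holds whenever $a\le K/(128D\ell)$. For such $a$, at most $2304\,aD^4n/K$ players are poor.

Taking $1/a=128D\ell/K+D^2\sqrt{n/K}$ gives
$$POIU_f(n,k,\ell)=O\big(D\ell/k+D^2\sqrt{n/k}\big).$$
Taking $1/a=128D\ell/K+2304D^4n/K$ leaves no poor player, and gives
$$POIE_f(n,k,\ell)=O\big(D\ell/k+D^4n/k\big).\qquad∎$$

**Theorem 3.13.** *Fix $0<\delta\le1/4$.*

1. *If $k_0(n)\le k\le n^{1-\delta}$ and $k<\ell\le2k(n/k)^{1/2-\delta}$, then $POIE_f(n,k,\ell)=\Theta_\delta(n/k)$. If also $\ell\ge2k$, then $POIU_f(n,k,\ell)=\Theta_\delta(\sqrt{n/k})$.*
2. *If $k\ge\delta n$ and $\ell>k$, then both envy-free prices are $\Theta_\delta(\min\{n,\ell/k\})$.*

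*In particular, along any sequence of pairs $(n,k)$, each of $POIU_f(n,k,2k)$ and $POIE_f(n,k,2k)$ is bounded if and only if $n/k$ is bounded.*

*Proof.* The lower bounds again follow from Theorems 3.2, 3.3 and 3.4.

For part 1, let $R=n/k\ge n^\delta$, $d=\lceil4/\delta\rceil$ and $H=d^3$. If $K<H$, then $k=O_\delta(1)$ and $\ell=O_\delta(\sqrt n)$, so Lemma 3.9 and the bound $POIE_f\le n$ suffice. Otherwise apply Lemma 3.10 with
$$\eta=\tfrac12,\qquad\lambda=2eR^{\delta/d},\qquad q=\tfrac12R^{-1/4}.$$
Condition 1 holds because
$$H\psi(eR^{\delta/d})>d^2\delta\ln R\ge d^2\delta^2\ln n\ge\ln n .$$
Condition 2 holds because $R^{d/4}\ge n$. Finally, $\lambda^d=(2e)^dR^\delta$, while both $K/\ell$ and $q$ are $\Omega(R^{\delta-1/2})$. So there is a constant $c_\delta>0$ such that condition 3 holds for all $a\le c_\delta R^{-1/2}$.

For these $a$, the number of poor players is $O_\delta(aR)$. The choice $a=c_\delta R^{-1/2}$ gives $POIU_f=O_\delta(\sqrt R)$. Taking $a$ to be a sufficiently small multiple of $1/R$, depending only on $\delta$, leaves no poor player and gives $POIE_f=O_\delta(R)$.

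For part 2, if $k<k_0(n)$ then $n=O_\delta(1)$, and the bound $n$ suffices. Otherwise Lemma 3.11 bounds both prices by $O((\ell+n)(k+n)/k^2)=O_\delta(\ell/k)$.

The last assertion follows from part 2 and Theorems 3.3 and 3.4. ∎

## 4 Discussion

A limit on the number of intervals has two costs. The term $\ell/k$ reflects the value that a player loses by giving up intervals, and it is present without fairness. The terms $\sqrt{n/k}$ and $n/k$ are due to envy-freeness. They decrease only polynomially in $k$, so in the worst case no constant number of intervals per player removes them.

Three questions remain open.

1. We do not know the utilitarian price of a single extra interval. Our upper bound covers $\ell=k+1$, but Theorem 3.4 assumes $\ell\ge2k$.
2. We do not know whether any logarithmic factor is needed in Theorem 3.12 outside the ranges of Theorem 3.13.
3. We do not know whether the term $\log\log n$ in Theorem 3.6 can be replaced by a constant for all $n$. This would remove the condition $k\ge k_0(n)$ from Theorem 3.13.
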